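\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{How Many Flats Does a Lottery with Diversity Quotas Leave Empty?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benabbou, Chakraborty, Ho, Sliwinski and Zick model Singapore's public housing ballot as a lottery in which $n$ applicants of $k$ types choose among $m$ flats in random order, subject to a quota for each type in each block. We ask how many flats this lottery can leave empty when every applicant accepts every flat and every quota is at least the type's share of the applicant pool. We determine the worst-case expected vacancy for every $k$ and every ratio $n/m$, up to an additive $6\sqrt{kn}$ in the upper bound and $o(m)$ in the lower bound. For fixed $k\ge2$ and $n=m\to\infty$, the worst-case fraction of empty flats is exactly $3-2\sqrt2\approx17.2\%$, compared with $1/e\approx36.8\%$ from the general theory of random-order matching. The fraction vanishes if and only if there are at least $k$ applicants per flat. If each type has the same percentage quota in all blocks, this threshold falls to two. If quotas are imposed at $d\ge2$ nested levels, such as neighborhoods and blocks, there is no threshold: with $d$ types, the worst-case fraction is exactly $(1-1/d)^d$ for every fixed ratio $n/m\ge d/(d-1)$.
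\end{abstract}

\section{Introduction}

A housing authority that wants integrated estates can limit the percentage of each block that any one group may occupy. Singapore does this for its three ethnic groups, and it sells new flats by letting applicants choose in a random order. Benabbou et al.~\cite{BCHSZ} formalized both the quotas and the lottery. They bounded the welfare that quotas cost an optimal planner, and they evaluated the lottery by simulation.

Singapore's block quotas of $87\%$, $25\%$ and $15\%$ exceed the corresponding population shares of $74.1\%$, $13.4\%$ and $12.5\%$~\cite{BCHSZ}. So if the applicants mirror the population and there is one flat per applicant, the quotas leave room for everybody. The lottery need not find that room.

Take two blocks, of $100$ and $200$ flats, and two groups of $150$ applicants each. The first group may occupy half of each block and prefers the large block. The second group is unrestricted and prefers the small block. After about $200$ turns, the second group has filled the small block and the first group has used up its quota in the large one. The remaining $50$ or so members of the first group are turned away, and as many flats stay empty. Without quotas, every flat would have been taken. The same would have been true under the \emph{stricter} policy of limiting both groups to one half.

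This raises the question that we study. \emph{If no quota is below the group's share of the applicants, how many flats can the lottery leave empty, and how much excess demand does it take to fill them?}

\subsection{Our Contributions}

Throughout, all flats are acceptable to all applicants, and all quotas are at least proportional in the above sense. There are $n$ applicants of $k$ types and $m$ flats, and $\rho=n/m$. The fractions below are limits as $m\to\infty$ with $k$ and $\rho$ fixed.

Our main result is a formula for the worst-case expected fraction of empty flats, as a supremum over at most $k-1$ real parameters (Section~\ref{sec:main}). It also covers quotas that are at least $a$ times the shares, for any $a\ge1$. The upper bound holds in every finite market with an additive error of $6\sqrt{kn}$, for any number of blocks and however the applicants choose among the flats available to them. In Section~\ref{sec:values} we evaluate the formula.
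\begin{itemize}
\item For $\rho=1$ and every $k\ge2$, the answer is $(\sqrt{1+1/a}-1)^2$, which is $3-2\sqrt2$ at $a=1$.
\item For $a=1$, the answer is positive exactly when $\rho<k$. Its supremum over $k$ decays as $\rho^{-(1+o(1))\rho}$.
\end{itemize}
Section~\ref{sec:design} shows that the form of the quotas decides how much demand is enough. If each type has a single percentage for all blocks, the threshold is $\rho=2$ for every $k\ge2$. With $d\ge2$ nested levels of quotas and $d$ types, the worst case stays at $(1-1/d)^d$ for all $\rho\ge d/(d-1)$. Section~\ref{sec:sing} applies the results to Singapore's block quotas.

\subsection{Related work}

The closest guarantees come from online matching. When agents may find some items unacceptable, random serial dictatorship matches at least a $1-1/e$ fraction of the maximum possible number of agents, in expectation. This line of work starts with Karp, Vazirani and Vazirani~\cite{KVV}, and was carried over to house allocation by Bhalgat et al.~\cite{BCK} and Krysta et al.~\cite{KMRZ}. Bogomolnaia and Moulin~\cite{BM} obtain the same constant for the probabilistic serial rule. Krysta and Zhang~\cite{KZ} allow a matroid constraint at each object, and Sankar et al.~\cite{SLNN} prove the ratio $1-1/e$ for a random-order greedy algorithm under laminar group quotas.

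For $n=m$, that ratio corresponds to leaving $m/e$ flats empty. It cannot be improved for arbitrary quotas that admit a full assignment, because zero quotas can encode the triangular instance of~\cite{KVV}. We show that proportional quotas more than halve this bound, and we find the exact dependence on demand and on the number of types.

It is well known that quotas can make sequential mechanisms wasteful. Ashlagi, Saberi and Shameli~\cite{ASS} modify serial dictatorship so that it assigns as many agents as an optimal fractional solution, at the cost of small quota violations. Gross-Humbert et al.~\cite{GBBM} study the Singaporean sequential mechanism when agents also care about their neighbors' types. Our concern is the amount of waste in the unmodified lottery. To our knowledge, this has not been determined for proportional quotas. Our upper bound uses the method of factor-revealing linear programs~\cite{JMMSV,MSVV}: we derive linear inequalities that every run satisfies and combine them with explicit multipliers.

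\section{Preliminaries}

We write $[s]=\{1,\dots,s\}$ and $x^+=\max\{x,0\}$, and follow the notation of~\cite{BCHSZ}.

\begin{definition}[Instance]
An instance has $n$ agents, partitioned into nonempty types $N_1,\dots,N_k$, and $m$ flats, partitioned into nonempty blocks $M_q$. At most $\lambda_{pq}\in\{0,\dots,|M_q|\}$ agents of type $p$ may be placed in $M_q$. The \emph{share} of type $p$ is $\nu_p=|N_p|/n$. The instance has \emph{margin} $a\ge1$ if
\[
\lambda_{pq}\ge\min\{1,a\nu_p\}\,|M_q|\qquad\text{for all }p,q.
\]
We always write $b=1-1/a\in[0,1)$.
\end{definition}

Margin $1$ means that the quotas are at least proportional, and it is implied by any larger margin. It guarantees a feasible assignment of size $\min\{n,m\}$. Indeed, sending $\nu_p|M_q|\min\{1,n/m\}$ units from type $p$ to block $q$ is a feasible flow of that value in a network with integer capacities.

\begin{definition}[Runs and the lottery]
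A flat is \emph{available} to an agent if it is empty and her type is below its capacity in that block. In a \emph{run}, the agents have one turn each, in some order. An agent takes an available flat if there is one, and is \emph{rejected} otherwise. The \emph{vacancy} $V$ is the number of flats that are empty at the end. In the \emph{lottery}~\cite[Algorithm~1]{BCHSZ}, the order is uniformly random and each agent takes her favorite available flat.
\end{definition}

A block is \emph{open} while it has an empty flat, and \emph{full} afterwards. A type is \emph{shut out} at the first rejection of one of its agents. The set of flats available to a type can only shrink, so all later agents of that type are rejected too.

\begin{lemma}\label{lem:shut}
Consider a run on an instance with margin $a$. When type $p$ is shut out, it holds $\lambda_{pq}\ge a\nu_p|M_q|$ flats in every open block $M_q$. If $V>0$, the types that are never shut out have total share $r>b$.
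\end{lemma}
\begin{proof}
A type that is shut out is at capacity in each open block. Since the block is open, $\lambda_{pq}<|M_q|$, and the margin condition gives $\lambda_{pq}\ge a\nu_p|M_q|$. Summing over these types in a block that is open at the end gives $a(1-r)<1$.
\end{proof}

We will use only one property of the random order. Let $A_p(t)$ be the number of agents of type $p$ among the first $t$. The \emph{discrepancy} of the order is
\[
\Delta=\sum_{p}\delta_p,\qquad\text{where}\quad
\delta_p=\max_{0\le s\le t\le n}\bigl|A_p(t)-A_p(s)-\nu_p(t-s)\bigr|.
\]
The following estimate is standard.

\begin{lemma}\label{lem:disc}
A uniformly random order has $\E[\Delta]\le6\sqrt{kn}$.
\end{lemma}
\begin{proof}
Assume $n\ge2$, fix $p$, and put $X_t=A_p(t)-\nu_pt$ and $h=\lfloor n/2\rfloor$. Given the first $t$ turns, $X_{t+1}$ has mean $X_t-X_t/(n-t)$. Hence $Y_t=X_t/(n-t)$ is a martingale for $t\le h$. The hypergeometric variance and $\nu_p\ge1/n$ give
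\[
\E[Y_h^2]=\frac{h\,\nu_p(1-\nu_p)}{(n-1)(n-h)}\le\frac{\nu_p}{n}.
\]
By Doob's inequality, $\E[\max_{t\le h}X_t^2]\le4n^2\,\E[Y_h^2]\le4\nu_pn$. Reversing the order gives the same bound for $t\ge n-h$. Therefore $\E[\delta_p]\le2\,\E[\max_t|X_t|]\le2\sqrt{8\nu_pn}$. Finally, $\sum_p\sqrt{\nu_p}\le\sqrt k$.
\end{proof}

\section{The Worst-Case Vacancy of the Lottery}\label{sec:main}

In the introductory example, one type uses up its quota in the large block while the other type fills the small one. With more types, this can be repeated inside the large block. The following definition records the resulting sequence of events.

\begin{definition}[Cascade]\label{def:cascade}
Fix $a\ge1$. A \emph{cascade} with $K\ge0$ stages is a sequence $c=(r_0,\dots,r_K)$ with $1=r_0>r_1>\dots>r_K>b$. Put
\[
\ell_0=a,\qquad
\ell_i=\ell_{i-1}\,\frac{r_{i-1}-b}{r_{i-1}+r_i-b}\quad(i\in[K]),\qquad
v_i=(r_i-b)\,\ell_i .
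\]
The \emph{length} of $c$ is $L(c)=\ell_1+\dots+\ell_K+v_K/r_K$. Define
\[
W_k(\rho,a)=\sup\bigl\{\,r_K\,(L(c)-\rho)^+ \;:\; c\text{ is a cascade with }K\le k-1\text{ stages}\,\bigr\}.
\]
\end{definition}

Measure both turns and flats in units of $m$. Then $\ell_i$ is the duration of stage $i$, which ends when a type is shut out. At that point, $r_i$ is the share of the types still being served and $v_i$ is the amount of empty flats. The definition gives
\begin{equation}\label{eq:cascade}
v_0=1,\qquad v_{i-1}=(r_{i-1}+r_i-b)\,\ell_i,\qquad v_{i-1}-v_i=r_{i-1}\ell_i .
\end{equation}

In a general run, many types approach their quotas at once and blocks fill in an arbitrary pattern. Our main theorem says that this is never worse than a cascade.

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $a\ge1$.
\begin{enumerate}
\item[(i)] On every instance with at most $k$ types and margin $a$, every run has $V\le W_k(n/m,a)\,m+\Delta$. In particular, the lottery has
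\[
\E[V]\le W_k(n/m,a)\,m+6\sqrt{kn}.
\]
\item[(ii)] For all $\rho,\varepsilon>0$ and all sufficiently large $m$, there is an instance with $n=\lceil\rho m\rceil$, at most $k$ types, at most $k$ blocks and margin $a$, together with preferences, for which the lottery has $\E[V]\ge(W_k(\rho,a)-\varepsilon)\,m$.
\end{enumerate}
\end{theorem}

In part (ii), agents of the same type have the same preferences, and they care only about the block.

\subsection{The Upper Bound}

The proof of part (i) rests on two lemmas. The first extracts a system of inequalities from a run.

Fix a run with $V>\Delta$. Number the types that are shut out as $1,\dots,K$, in the order in which this happens, and put $r_i=1-\nu_1-\dots-\nu_i$. By Lemma~\ref{lem:shut}, $r_K>b$. So $(r_0,\dots,r_K)$ is a cascade, and $K\le k-1$. Let $T_0=0$, and let $T_i$ be the number of turns before the first rejection of type $i$. Let $O_i$ be the union of the blocks that are open after $T_i$ turns. Put
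\[
\gamma_i=a|O_i|,\qquad Z=n+\frac{V-\Delta}{r_K}.
\]
Then $(1-b)\gamma_0=m$, and
\begin{equation}\label{eq:order}
0=T_0\le\dots\le T_K\le Z,\qquad\gamma_0\ge\dots\ge\gamma_K\ge0 .
\end{equation}

\begin{lemma}\label{lem:count}
For $i=0,\dots,K$,
\begin{equation}\label{eq:count}
r_K(Z-T_i)+\sum_{j=i+1}^K\nu_j\max\{\gamma_j,\;T_j-T_i\}\le(r_i-b)\,\gamma_i .
\end{equation}
\end{lemma}
\begin{proof}
We count the flats of $O_i$ at the end of the run. This set contains all $V$ empty flats and every flat taken after turn $T_i$.
\begin{itemize}
\item A type $j\le i$ holds at least $\nu_j\gamma_i$ flats of $O_i$, by Lemma~\ref{lem:shut} and $O_i\subseteq O_j$.
\item A type $j$ with $i<j\le K$ holds at least $\nu_j\gamma_j$ flats of $O_j\subseteq O_i$. All its agents in turns $T_i+1,\dots,T_j$ are served, so it also holds at least $\nu_j(T_j-T_i)-\delta_j$ flats of $O_i$.
\item A type $p$ that is never shut out holds at least $\nu_p(n-T_i)-\delta_p$ flats of $O_i$.
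\end{itemize}
Adding these bounds gives
\[
V+(1-r_i)\gamma_i+\sum_{j=i+1}^K\nu_j\max\{\gamma_j,T_j-T_i\}+r_K(n-T_i)-\Delta\le|O_i|=(1-b)\gamma_i ,
\]
which is \eqref{eq:count}.
\end{proof}

The second lemma solves this system.

\begin{lemma}\label{lem:dual}
Conditions \eqref{eq:order} and \eqref{eq:count} imply that $Z\le L(c')\,m$ for some cascade $c'$ that is a subsequence of $(r_0,\dots,r_K)$.
\end{lemma}
\begin{proof}
\emph{The multipliers.} For $i=K,K-1,\dots,0$, define
\begin{equation}\label{eq:h}
h_i=\max\Bigl\{\frac1{r_i},\ \max_{j>i}\frac{1+\Lambda_j}{r_i+r_j-b}\Bigr\},\qquad\Lambda_i=(r_i-b)\,h_i .
\end{equation}
Start at index $0$ and repeatedly move to a maximizing $j$, stopping when the term $1/r_i$ attains the maximum. The visited entries form a cascade $c'=(r'_0,\dots,r'_s)$. Write $\ell'_i,v'_i$ for its parameters, and put
\[
h'_i=\frac{\ell'_{i+1}+\dots+\ell'_s+v'_s/r'_s}{v'_i}.
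\]
Then $h'_s=1/r'_s$, and \eqref{eq:cascade} gives $h'_i=\bigl(1+(r'_{i+1}-b)h'_{i+1}\bigr)/(r'_i+r'_{i+1}-b)$. This is the recursion \eqref{eq:h} along the visited indices, so $h_0=h'_0=L(c')$. It remains to show that $Z\le h_0m$.

We need three properties:
\begin{equation}\label{eq:props}
\Lambda_i-\Lambda_j+r_jh_i\ge1\quad(i\le j),\qquad h_{i-1}\le h_i,\qquad\Lambda_{i-1}\ge\Lambda_i .
\end{equation}
The first is immediate from \eqref{eq:h}. For the second, every term in the maximum defining $h_{i-1}$, except the one with $j=i$, is at most the corresponding term for $h_i$. Since $1\le r_ih_i$, the remaining term satisfies
\[
\frac{1+(r_i-b)h_i}{r_{i-1}+r_i-b}\le\frac{(2r_i-b)h_i}{2r_i-b}=h_i .
\]
For the third, $\Lambda_i$ is the maximum of $(r_i-b)/r_i$ and the numbers $(1+\Lambda_j)(r_i-b)/(r_i-b+r_j)$ for $j>i$. None of these decreases when $r_i$ is replaced by $r_{i-1}$, and all the resulting terms occur in the maximum for $\Lambda_{i-1}$.

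\emph{Combining the inequalities.} For $j\in[K]$, put $S_j=T_j-\gamma_j$. By \eqref{eq:order}, $S_j$ is nondecreasing in $j$ and $S_j\le T_j$. For real $t\in[0,Z)$, let
\[
I(t)=|\{j\in[K]:T_j\le t\}|,\qquad J(t)=|\{j\in[K]:S_j\le t\}| .
\]
Then $I(t)\le J(t)$. Integrating the first inequality of \eqref{eq:props} gives
\begin{equation}\label{eq:split}
Z\le\int_0^Z\bigl(\Lambda_{I(t)}-\Lambda_{J(t)}\bigr)\,dt+\int_0^Zr_{J(t)}\,h_{I(t)}\,dt .
\end{equation}
The first integrand equals $\sum_{j=1}^K(\Lambda_{j-1}-\Lambda_j)\,\ind[S_j\le t<T_j]$, with nonnegative coefficients. So the first integral is at most
\begin{equation}\label{eq:first}
\sum_{j=1}^K(\Lambda_{j-1}-\Lambda_j)\,\gamma_j .
\end{equation}

For the second integral, note that $r_{J(t)}=r_K+\sum_{j=1}^K\nu_j\ind[t<S_j]$ and that $\max\{\gamma_j,T_j-T_i\}=\gamma_j+(S_j-T_i)^+$. Hence \eqref{eq:count} says that
\[
\int_{T_i}^Zr_{J(t)}\,dt=r_K(Z-T_i)+\sum_{j=i+1}^K\nu_j(S_j-T_i)^+\le(r_i-b)\gamma_i-\sum_{j=i+1}^K\nu_j\gamma_j .
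\]
With $h_{-1}=0$, we have $h_{I(t)}=\sum_{i=0}^K(h_i-h_{i-1})\,\ind[t\ge T_i]$, again with nonnegative coefficients. So the second integral is at most
\begin{equation}\label{eq:second}
\sum_{i=0}^K(h_i-h_{i-1})\Bigl[(r_i-b)\gamma_i-\sum_{j=i+1}^K\nu_j\gamma_j\Bigr].
\end{equation}
For $j\ge1$, the coefficient of $\gamma_j$ in \eqref{eq:second} is
\[
(h_j-h_{j-1})(r_j-b)-\nu_jh_{j-1}=\Lambda_j-\Lambda_{j-1},
\]
which cancels its coefficient in \eqref{eq:first}. Thus \eqref{eq:split} reduces to $Z\le h_0(1-b)\gamma_0=h_0m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
There is nothing to prove if $V\le\Delta$. Otherwise, let $c'$ be the cascade from Lemma~\ref{lem:dual}. It has at most $k-1$ stages, and its last entry $r'$ is at least $r_K$. Therefore
\[
V-\Delta=r_K(Z-n)\le r'\bigl(L(c')m-n\bigr)^+\le W_k(n/m,a)\,m .
\]
The bound for the lottery follows from Lemma~\ref{lem:disc}.
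\end{proof}

\subsection{Every Cascade Can Occur}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix a cascade $c$ with $K\le k-1$ stages, and put $r_{K+1}=\ell_{K+1}=0$. Constants in $O(\cdot)$ may depend on $c$, $a$ and $\rho$. Take $K+1$ types and $K+1$ blocks with
\[
\nu_p=r_{p-1}-r_p+O(1/m),\qquad|M_q|=(\ell_{q-1}-\ell_q)\,m/a+O(1).
\]
For $p\le K$ and $q\ge p$, let $\lambda_{pq}=\lceil a\nu_p|M_q|\rceil$. This is at most $|M_q|$ for large $m$, because $r_{p-1}-r_p<1/a$. All other capacities equal the block size. The instance has margin $a$. Agents of type $p$ rank the blocks in increasing order of index, except that they put $M_p$ last.

Fix any order and put $\eta=\Delta+1$. Let $t_i=(\ell_1+\dots+\ell_i)m$, and let $H_i$ be the final number of flats held by type $i$. Let $\tau_i$ be the least number of turns after which $M_1,\dots,M_i$ are all full, or $n$ if this never happens. Thus $\tau_0=t_0=0$. We show by induction on $i\in[K]$ that
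\begin{equation}\label{eq:ind}
\tau_i\le t_i+O(\eta),\qquad H_i\le\nu_it_i+O(\eta).
\end{equation}

Let $t=\tau_i-1$, and let $C$ be a sufficiently large constant. The first bound is clear if $t<t_{i-1}+C\eta$, so assume otherwise. By induction, $\tau_{i-1}\le t<n$. Hence $M_1,\dots,M_{i-1}$ are full after $\tau_{i-1}$ turns, while $M_i$ is open after $t$ turns. Every agent of a type greater than $i$ in turns $\tau_{i-1}+1,\dots,t$ therefore takes a flat in $M_i$. Also by induction, $A_j(t)>H_j$ for every $j<i$. So these types have been shut out by turn $t$, and they are at capacity in $M_i$. Counting the occupants of $M_i$ gives
\begin{align*}
r_i(t-\tau_{i-1})&\le\bigl(1-a(1-r_{i-1})\bigr)|M_i|+O(\eta)\\
&=(r_{i-1}-b)(\ell_{i-1}-\ell_i)\,m+O(\eta)=r_i\ell_im+O(\eta),
\end{align*}
where the last step uses \eqref{eq:cascade}. This proves the first bound in \eqref{eq:ind}.

For the second bound, suppose first that type $i$ never takes a flat in $M_i$. Then
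\[
H_i\le A_i(\tau_{i-1})+\sum_{q>i}\lambda_{iq}\le\nu_it_{i-1}+\nu_i\ell_im+O(\eta)=\nu_it_i+O(\eta).
\]
If it does take such a flat, then no other block is available to it from that turn on. Its last flat is thus taken by turn $\tau_i$, and $H_i\le A_i(\tau_i)\le\nu_it_i+O(\eta)$. This completes the induction.

By \eqref{eq:cascade},
\[
\sum_{i=1}^K(r_{i-1}-r_i)\,t_i=m\sum_{j=1}^K(r_{j-1}-r_K)\,\ell_j=m\Bigl(1-v_K-r_K\sum_{j=1}^K\ell_j\Bigr)=m\bigl(1-r_KL(c)\bigr).
\]
Type $K+1$ has $r_K\rho m+O(1)$ agents. Hence $V\ge r_K(L(c)-\rho)\,m-O(\eta)$. For the lottery, $\E[\eta]=O(\sqrt m)$ by Lemma~\ref{lem:disc}. Choosing $c$ within $\varepsilon/2$ of the supremum completes the proof.
\end{proof}

The proof applies to every order with discrepancy $o(m)$. Spreading the types evenly through the queue therefore does not remove the vacancies.

\section{Evaluating the Worst Case}\label{sec:values}

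We now compute $W_k$ in balanced markets and determine how it responds to excess demand.

\begin{theorem}\label{thm:values}
Let $k\ge2$.
\begin{enumerate}
\item[(i)] $W_k(1,a)=\bigl(\sqrt{1+1/a}-1\bigr)^2$ for every $a\ge1$. In particular, $W_k(1,1)=3-2\sqrt2$.
\item[(ii)] $W_k(\rho,1)=1-\rho$ for $\rho\le\frac12$, and $W_k(\rho,1)=(\sqrt2-\sqrt\rho)^2$ for $\frac12\le\rho\le\frac98$. For $k=2$, the latter formula holds for $\frac12\le\rho\le2$.
\item[(iii)] $W_k(\rho,1)>0$ if and only if $\rho<k$.
\item[(iv)] $\sup_kW_k(\rho,1)$ is at most $(\rho-1)^{-(\rho-1)}$ for $\rho\ge2$, and equals $\rho^{-(1+o(1))\rho}$ as $\rho\to\infty$.
\end{enumerate}
\end{theorem}

Part (i) has a consequence for welfare. Let $n=m$ and $a=1$, and let all utilities lie in $[1,1+\varepsilon]$. A full assignment exists, so the price of diversity of~\cite{BCHSZ} is at most $1+\varepsilon$. Such utilities can still express any ranking of the flats. For fixed $k\ge2$, the worst-case ratio of the optimal welfare to the lottery's expected welfare therefore tends to
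\[
\frac1{2\sqrt2-2}=\frac{1+\sqrt2}2
\]
as $m\to\infty$ and $\varepsilon\to0$.

Call $y=r_K(L(c)-\rho)$ the \emph{value} of a cascade, and call the cascade \emph{reduced} if $\ell_1+\dots+\ell_K\le\rho$. The following lemma bounds the value in terms of the first and last stages.

\begin{lemma}\label{lem:reduced}
The supremum defining $W_k(\rho,a)$ can be restricted to reduced cascades. A reduced cascade with $K\ge1$ satisfies $y\le v_K$ and
\begin{equation}\label{eq:reduced}
(r_1-b)\,y\le(r_K-b)\bigl(v_1-r_K(\rho-\ell_1)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $t=\ell_1+\dots+\ell_K$, so that $y=v_K+r_K(t-\rho)$. By \eqref{eq:cascade}, deleting the last entry gives a cascade of value $v_K+r_{K-1}(t-\rho)$. This is larger than $y$ if $t>\rho$, which proves the first claim.

If $t\le\rho$, then $y\le v_K=(r_K-b)\ell_K$. Using \eqref{eq:cascade} and the fact that the $\ell_i$ decrease, we also have
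\[
y=v_1-r_K(\rho-\ell_1)-\sum_{i=2}^K(r_{i-1}-r_K)\ell_i\le v_1-r_K(\rho-\ell_1)-(r_1-r_K)\ell_K .
\]
Multiply the first bound by $r_1-r_K$ and the second by $r_K-b$, and add.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
(i) Let $\rho=1$. The cascade with no stages has value $0$. For $K\ge1$, we have $1-\ell_1=v_1=(r_1-b)/(1+r_1-b)$. So \eqref{eq:reduced} gives
\[
y\le\frac{(r_K-b)(1-r_K)}{1+r_1-b}\le\frac{(r_K-b)(1-r_K)}{1+r_K-b},
\]
with equality when $K=1$. Put $z=1+r_K-b$, which ranges over $(1,2-b)$. The right side equals $3-b-z-(2-b)/z$. Its maximum is $(\sqrt{2-b}-1)^2$, attained at $z=\sqrt{2-b}$, and $2-b=1+1/a$.

In the remaining parts $b=0$. Thus $\ell_0=1$ and $L(c)=\ell_1+\dots+\ell_K+\ell_K$.

(ii) The cascade with no stages has value $1-\rho$. It is the only reduced cascade when $\rho\le\frac12$, because $\ell_1=1/(1+r_1)>\frac12$. With $z=1+r_1\in(1,2)$, a one-stage cascade has value
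\[
g(z)=(z-1)(2/z-\rho)\le(\sqrt2-\sqrt\rho)^2 .
\]
For $\frac12\le\rho\le2$, this bound is attained or approached at $z=\sqrt{2/\rho}$, and it is at least $g(2)=1-\rho$. This settles $k=2$ and gives the lower bound for all $k$.

Now let $\frac12\le\rho\le\frac98$ and take any reduced cascade with $K\ge1$. Put $z=1+r_1$, $x=r_K/r_1\in(0,1]$ and $\sigma=\rho z-1\ge0$. Then \eqref{eq:reduced} reads
\[
y\le\frac{z-1}{z}\,x(1-x\sigma).
\]
If $\sigma\le\frac12$, then $x(1-x\sigma)\le1-\sigma$, and so $y\le g(z)$. Otherwise $z>z_0:=3/(2\rho)>1$, and $x(1-x\sigma)\le1/(4\sigma)$ gives
\[
y\le f(z):=\frac{z-1}{4z(\rho z-1)}.
\]
Differentiation shows that $f'(z)\le0$ whenever $(z-1)^2\ge1-1/\rho$. At $z=z_0$, this condition is equivalent to $\rho\le\frac98$. It therefore holds for all $z\ge z_0$, and $y\le f(z_0)=g(z_0)$.

(iii) Every $\ell_i$ is at most $1$, so $L(c)\le K+1\le k$. Conversely, take $K=k-1$ and $r_i=s^i$. Then $\ell_i=(1+s)^{-i}$, so $L(c)\to k$ as $s\to0$.

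(iv) Let $\rho\ge2$ and take a reduced cascade of positive value. Then $L(c)>\rho$ and $K\ge1$. Put
\[
x_i=\frac{v_i}{v_{i-1}}=1-\frac{\ell_i}{\ell_{i-1}},\qquad P=\sum_{i=1}^K\ell_{i-1}=L(c)+1-2\ell_K>\rho-1 .
\]
We have $\sum_i\ell_{i-1}x_i=1-\ell_K\le1$. By $\ell_{i-1}\le1$ and Jensen's inequality,
\[
\ln\frac1{v_K}=\sum_{i=1}^K\ln\frac1{x_i}\ge\sum_{i=1}^K\ell_{i-1}\ln\frac1{x_i}\ge P\ln\frac{P}{\sum_i\ell_{i-1}x_i}\ge P\ln P .
\]
Hence $y\le v_K\le(\rho-1)^{-(\rho-1)}$.

For the lower bound, fix $\varepsilon\in(0,1)$, and take $K=\lceil(\rho+1)/(1-\varepsilon)\rceil$ and $r_i=(\varepsilon/K)^i$. Then $\ell_i\ge e^{-\varepsilon}\ge1-\varepsilon$, so $L(c)\ge\rho+1$. The value is at least $(\varepsilon/K)^K=\rho^{-(1+o(1))\rho/(1-\varepsilon)}$, and $\varepsilon$ is arbitrary.
\end{proof}

\section{The Impact of Quota Design}\label{sec:design}

Singapore's policy has two features that our model has so far left open or omitted. It uses the same percentages in every block, and it adds a second layer of quotas for neighborhoods, which Benabbou et al.\ mention but do not model. We consider each feature on its own.

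\subsection{The Same Percentages in Every Block}

When $K\ge2$, the instances of Theorem~\ref{thm:main}(ii) give some type a generous quota in one block and a tight quota in another. Without this freedom, two applicants per flat are always enough.

\begin{theorem}\label{thm:uniform}
Suppose that $\lambda_{pq}=\alpha_p|M_q|$ for all $p,q$, where $\alpha_p\ge\nu_p$. If $n\ge2m$, then every run has $V\le\Delta$, and the lottery has $\E[V]\le6\sqrt{kn}$. For every rational $\rho\in(0,2)$, there are arbitrarily large instances of this form, with two types and $n=\rho m$, for which the lottery has $\E[V]=\Omega(m)$.
\end{theorem}
\begin{proof}
Assume $n\ge2m$ and $V>0$. Let $U_1$ be the set of types shut out during the first $m$ turns, $U_2$ the set of those shut out later, and $U_3$ the rest. Write $\alpha(U)$, $\nu(U)$ and $\delta(U)$ for sums over a set $U$ of types, and put $r=\nu(U_3)$. All types in $U_1\cup U_2$ are at capacity in a block that is open at the end, so $\alpha(U_1)+\alpha(U_2)<1$.

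Let $F$ be the total size of the blocks that are full after $m$ turns. In these blocks, $U_2$ holds at most $\alpha(U_2)F$ flats and $U_3$ holds at most $rm+\delta(U_3)$. Hence $U_1$ holds at least $\alpha(U_1)F-rm-\delta(U_3)$ flats there. It holds $\alpha(U_1)(m-F)$ flats in the other blocks, so its total is at least $\nu(U_1)m-rm-\delta(U_3)$.

At the end, $U_2$ holds at least $\nu(U_2)m-\delta(U_2)$ flats and $U_3$ holds exactly $rn$. Adding the three totals gives
\[
V\le r(2m-n)+\Delta\le\Delta .
\]

For the last claim, apply the construction of Theorem~\ref{thm:main}(ii) with $a=1$ to a cascade $(1,r_1)$, where $r_1$ is rational and $2/(1+r_1)>\rho$. For infinitely many $m$ no rounding is needed, and then $\alpha_1=\nu_1$ and $\alpha_2=1$.
\end{proof}

One-stage cascades attain the values in Theorem~\ref{thm:values}(i). Uniform percentages therefore do not improve the constant $3-2\sqrt2$ in balanced markets.

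\subsection{Nested Quotas}

\begin{definition}[Nested instance]
An instance with $d$ \emph{levels} has partitions $\mathcal P_1,\dots,\mathcal P_d$ of the flats, each refining the previous one. Their parts are called \emph{regions}. For every type $p$ and every region $R$ of every level, there is an integer capacity $\lambda_{pR}\ge\nu_p|R|$. An empty flat is available to an agent if her type is below capacity in all $d$ regions that contain it.
\end{definition}

If $n\ge m$, it is still possible to fill every flat. To see this, route the proportional flow of each type through its own copy of the hierarchy of regions, and use integrality. For the lottery, however, excess demand stops helping.

\begin{theorem}\label{thm:nested}
Let $d\ge2$. On every instance with $d$ levels and $n\ge\frac{d}{d-1}m$, every run has $V\le(1-1/d)^d\,m$. Conversely, whenever $d$ divides $n$ and $d^{d+1}$ divides $m$, there is an instance with $d$ levels and $d$ types, together with preferences, for which the lottery has
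\[
\E[V]\ge(1-1/d)^d\,m-6d\sqrt{dn}.
\]
\end{theorem}

With neighborhoods and blocks, a quarter of the flats can thus stay empty at any fixed ratio $n/m$. The percentages in this construction vary from region to region.

For the upper bound, consider the end of a run. Let $V(R)$ be the number of empty flats in $R$, and let $H_Q(R)$ be the number held by the types in a set $Q$. A region of $\mathcal P_{d+1-j}$ has \emph{height} $j$.

\begin{lemma}\label{lem:nested}
Let $R$ be a region of height $j$, and let $Q$ be a set of types of total share $\mu$. Suppose that for every $p\in Q$, each empty flat of $R$ lies in a region of height at most $j$ where $p$ is at capacity. Then
\[
V(R)\le(1-\mu/j)^j\,\bigl(V(R)+H_Q(R)\bigr).
\]
\end{lemma}
\begin{proof}
Assume $V(R)>0$. Let $Q_1$ consist of the types in $Q$ that are at capacity in $R$ itself, and let $Q_2=Q\setminus Q_1$. Write $\mu_1,\mu_2$ for their shares. Then $H_{Q_1}(R)\ge\mu_1|R|\ge\mu_1(V(R)+H_Q(R))$, so
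\begin{equation}\label{eq:nested}
V(R)+H_{Q_2}(R)\le(1-\mu_1)\bigl(V(R)+H_Q(R)\bigr).
\end{equation}
If $j=1$, then $Q_2=\emptyset$, and \eqref{eq:nested} is the claim. If $j>1$, apply induction to $Q_2$ in each subregion of height $j-1$ and sum, obtaining
\[
V(R)\le\Bigl(1-\frac{\mu_2}{j-1}\Bigr)^{j-1}\bigl(V(R)+H_{Q_2}(R)\bigr).
\]
Combine this with \eqref{eq:nested}. By the inequality of arithmetic and geometric means, $(1-\mu_1)\bigl(1-\frac{\mu_2}{j-1}\bigr)^{j-1}\le(1-\mu/j)^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nested}]
Let $Q$ be the set of types that are shut out, and let $r$ be the total share of the others. The latter hold exactly $rn$ flats. Summing Lemma~\ref{lem:nested} over $\mathcal P_1$ gives
\begin{equation}\label{eq:anyorder}
V\le\Bigl(1-\frac{1-r}d\Bigr)^d(m-rn).
\end{equation}
With $\rho=n/m$, the right side is
\[
(1-1/d)^d\Bigl(1+\frac r{d-1}\Bigr)^d(1-r\rho)\,m\le(1-1/d)^d\,e^{rd/(d-1)-r\rho}\,m\le(1-1/d)^d\,m .
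\]

For the lower bound, take $d$ types of equal size, and let $\mathcal P_1$ consist of $d$ equal estates. Within estate $e$, let $R_1$ be the whole estate. For $j=1,\dots,d$, split $R_j$ into a set $D_j$ of size $|R_j|/d$ and a remainder $R_{j+1}$. The regions of $\mathcal P_j$ in this estate are $D_1,\dots,D_{j-1},R_j$. Type $e+j$ (modulo $d$) has capacity $|R_j|/d$ in $R_j$, and we call the flats of $D_j$ its \emph{favorites}. All other capacities equal the size of the region. Every agent prefers her type's favorites to all other flats.

By symmetry, all types have the same number $Y$ of favorites, and the $d$ restrictive capacities of each type add up to $Y$. Exactly $(1-1/d)^dm$ flats are nobody's favorites, namely those in the sets $R_{d+1}$. Each such flat counts against a restrictive capacity of every type.

Until some type has had $Y$ turns, every agent takes a favorite. If no type ever has $Y$ turns, the other flats all stay empty. Otherwise, let $t$ be the first turn at which $A_p(t)=Y$ for some $p$. Every other type $p'$ has
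\[
A_{p'}(t)\ge t/d-\delta_{p'}\ge Y-\delta_p-\delta_{p'}\ge Y-\Delta .
\]
So each type has at most $\Delta$ units of its restrictive capacities left, and $V\ge(1-1/d)^dm-d\Delta$. Lemma~\ref{lem:disc} completes the proof.
\end{proof}

Inequality \eqref{eq:anyorder} also holds for $d=1$, where it gives $V\le r(m-rn)\le m^2/(4n)$ for \emph{every} order. Up to rounding, this is tight for $n\ge m/2$. Let an unrestricted type of $m/2$ agents go first and fill one of two equal blocks, and give the remaining agents, as one type, an exactly proportional quota. For one level of quotas, randomizing the order thus improves the worst case from $1/4$ to $3-2\sqrt2$ at $\rho=1$, and from $1/(4\rho)$ to $\rho^{-(1+o(1))\rho}$ for large $\rho$.

\section{Singapore's Block Quotas}\label{sec:sing}

In a balanced market, every empty flat corresponds to a rejected agent. The following bound limits how early a given type can be affected.

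\begin{proposition}\label{prop:type}
Consider an instance with one level and margin $1$, and let $\alpha_p=\min_q\lambda_{pq}/|M_q|$. If the first rejection of type $p$ is preceded by $T$ turns, then
\[
T\ge\frac{\alpha_pm-\delta_p}{\alpha_p+(1-\alpha_p)\nu_p}.
\]
\end{proposition}
\begin{proof}
Let $G$ be the total size of the blocks that are open after $T$ turns. Type $p$ holds at least $\alpha_pG$ flats in them, so $A_p(T)\ge\alpha_pG$ and $T\ge m-G+\alpha_pG$. Hence $\alpha_pT+(1-\alpha_p)A_p(T)\ge\alpha_pm$. Now use $A_p(T)\le\nu_pT+\delta_p$.
\end{proof}

As in~\cite{BCHSZ}, take applicant shares $(0.741,\,0.134,\,0.125)$ for Chinese, Malay and Indian/Others households, with block quotas $(0.87,\,0.25,\,0.15)$. We ignore neighborhood quotas and rounding, and let $m\to\infty$. The margin is $a=0.87/0.741$. By Theorems~\ref{thm:main} and~\ref{thm:values}, the expected vacancy at $n=m$ is below $13.1\%$. By Theorem~\ref{thm:uniform}, it is $o(m)$ at every fixed ratio $n/m\ge2$. For Indian/Others, Proposition~\ref{prop:type} gives $T\ge\frac{24}{41}m-o(m)$ with high probability. The next example, whose preferences are hypothetical, attains this last bound.

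\begin{example}
Let $n=m$, $|M_1|=\frac{21}{41}m$ and $|M_2|=\frac{20}{41}m$. Suppose that Indian/Others applicants prefer $M_2$ and everyone else prefers $M_1$. With high probability, the following statements hold up to $o(m)$.

Among the first $\frac{24}{41}m$ applicants, $\frac{21}{41}m$ are Chinese or Malay. They fill $M_1$ in proportions of about $84.7\%$ and $15.3\%$, both within quota. The other $\frac3{41}m$ applicants use up the $15\%$ quota of $M_2$. Every later Indian/Others applicant is rejected. This is a fraction $17/41\approx41.5\%$ of that group, although its quota exceeds its share. Consequently, at least $17/328\approx5.2\%$ of the flats stay empty.
\end{example}

\section{Discussion and Future Work}

Proportional quotas guarantee that a full assignment exists when $n\ge m$, and we have determined how far the lottery can fall short of one. In the worst case, filling all but a vanishing fraction of the flats takes two applicants per flat under uniform percentages and $k$ applicants per flat under block-specific percentages. Under nested quotas, no fixed ratio suffices.

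\subsection{Many small types}

The error term in Theorem~\ref{thm:main}(i) is negligible, at a fixed ratio $n/m$, whenever $k=o(n)$. It is not negligible when types have bounded size. For $n=m$, inequality \eqref{eq:anyorder} still gives $V\le m/4$. We do not know whether $\E[V]\le(3-2\sqrt2)m$ holds for every instance with $n=m$ and margin $1$, with no error term.

\subsection{Uniform percentages}

Theorem~\ref{thm:uniform} identifies the demand at which vacancies disappear under uniform percentages. For $k\ge3$, the exact worst case in the range $\frac98<\rho<2$ remains open. So does the worst case when each of several nested levels uses uniform percentages.

\subsection{Closing remarks}

In the one-level model, a planner who knows the applicant pool can avoid the waste by lowering every quota to the exact share, provided the resulting capacities are integers. A full block then has every type at capacity, so a type is shut out only after it receives $\nu_pm$ flats. Slack in the quotas gives early applicants more choice, and our results measure how much it can cost those who come later.

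\end{document}
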